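# Lagged couplings, the fine-block graph, and decoupled solution of differential-algebraic equation systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Σ-method divides a differential-algebraic equation (DAE) system into fine blocks, which may depend on each other cyclically. This paper asks whether they can nevertheless be solved separately, each using old values of the others.

Consider a smooth DAE of any order and index, near a solution along which the system Jacobian is nonsingular. If no lagged coupling lies on a highest-value transversal of the signature matrix, then waveform relaxation converges from every nearby guess with the correct initial derivatives. No contraction condition is needed. The error after $m$ sweeps is at most $C^m m^{-\gamma m}$, where for relaxation over the fine blocks $\gamma$ is a minimum cycle ratio of the fine-block graph. A finite $\gamma$ cannot be improved unless an explicit cancellation occurs.

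Under the same condition, constant-step BDF of order at most six, with the lagged couplings extrapolated and never iterated, keeps its full order from compatible starting values. If the condition fails, both methods diverge for some DAE with the same signature matrix.

**Key words.** differential-algebraic equations, structural analysis, block-triangular form, digraph, waveform relaxation, co-simulation

**AMS subject classifications.** 34A09, 65L80, 65L20, 65F50

## 1. Introduction

In [17], Pryce, Nedialkov and Tan compare two block-triangular forms (BTFs) of a DAE. The coarse one comes from the signature matrix Σ, and its blocks can be solved one after another. The fine one comes from the system Jacobian. Its blocks can be much smaller, but it need not make Σ triangular. Their *fine-block graph* (FBG) records the remaining dependencies, and it may have cycles.

Each fine block is treated in [17] as a DAE in its own right, in order to define its local offsets. We ask whether it can also be *solved* as one, by a solver that sees only old values of the other blocks. If so, how quickly is the true solution recovered, and would some other partition do as well?

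Iterating in this way is waveform relaxation [11]. For ordinary differential equations (ODEs) it converges superlinearly. Juang's work with Gear [9] expresses the accuracy gained per sweep through the cycles of the dependency graph, and Miekkala and Nevanlinna [13] study the corresponding operators for linear ODEs. Our rate formula extends theirs.

For DAEs the iteration can diverge. At index one, convergence follows from a contraction condition [2], and the rate depends on the coupling structure and the order of the subsystems [3]. Non-iterative coupling is known to be stable in the absence of algebraic loops [1, 10]. Crow and Ilić [7] give convergence conditions for systems of higher index. More recent work gives sufficient topological criteria for a circuit coupled to a field model [5, 6, 15]. These criteria use the particular form of the circuit equations, and our results do not subsume them.

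New here is a criterion that uses only Σ. It applies to fully implicit nonlinear systems of any index, with any number of subsystems, provided the Σ-method succeeds. It is necessary and sufficient for convergence throughout the class of such DAEs with a given Σ. It also comes with an exponent $\gamma$ that is generically exact. The three nested sparsity patterns of [17] then acquire the following meanings.

| The lagged couplings avoid | Behaviour of the iteration |
|---|---|
| the essential pattern $S_{\rm ess}$ | it converges, with $\gamma>0$ |
| some Jacobian pattern $S_0(c,d)$ | it is at least as fast as Picard iteration, $\gamma\ge1$ |
| the diagonal coarse blocks | it terminates, $\gamma=\infty$ |

In particular, the fine blocks form the unique finest partition for which Jacobi or Gauss–Seidel relaxation converges throughout the class. The order of the blocks affects only the rate.

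Section 2 fixes notation. Section 3 defines $\gamma$ and computes it from the FBG. Section 4 proves convergence of waveform relaxation and exactness of the rate. Section 5 treats time stepping without iteration. Section 6 proves necessity, and Section 7 discusses uses and costs.

## 2. Structural analysis and relaxation definitions

### 2.1. Signature matrix, offsets, fine blocks

We consider $n$ real equations
$$f_i\big(t,\ x_j^{(q)}\ \text{for } 0\le q\le\sigma_{ij}\big)=0,\qquad i=1{:}n, \tag{2.1}$$
in unknowns $x_1,\dots,x_n$. Here $\sigma_{ij}=-\infty$ if $x_j$ is absent from $f_i$. Let $S$ be the set of positions where $\Sigma=(\sigma_{ij})$ is finite.

A *transversal* $T$ has one position in each row and each column. We consider only transversals contained in $S$, and assume that one exists. The *value* of $T$ is $\operatorname{Val}T=\sum_T\sigma_{ij}$. A highest-value transversal (HVT) has value $\operatorname{Val}\Sigma$, and $S_{\rm ess}$ is the union of all HVTs. We permute so that one HVT is the main diagonal.

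Fix *valid offsets* $c,d$. These are nonnegative integer vectors for which the *slacks*
$$s_{ij}=d_j-c_i-\sigma_{ij},\qquad (i,j)\in S,$$
are nonnegative and vanish on the HVTs. For every transversal,
$$\sum_T s_{ij}=\operatorname{Val}\Sigma-\operatorname{Val}T. \tag{2.2}$$
The *Jacobian pattern* $S_0(c,d)$ is the set of positions with zero slack. The *system Jacobian* $\mathbf J$ has entries $\partial f_i/\partial x_j^{(\sigma_{ij})}$ on $S_0$, and zero elsewhere [16].

We use these facts from [17].

- **(F1)** A transversal of a pattern lies in the diagonal blocks of any BTF of that pattern. An irreducible pattern has a connected bipartite graph, and each of its positions is on a transversal (Theorems 4.1 and 4.3).
- **(F2)** The diagonal blocks of an irreducible BTF of $S_0$ do not depend on the offsets, and their union is $S_{\rm ess}$ (Theorem 4.5). These are the *fine blocks*, with index sets $B_1,\dots,B_p$. The *coarse blocks* are the irreducible blocks of $S$.
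- **(F3)** On $B_l$, the offsets exceed the block's own canonical offsets $\hat c,\hat d$ by a constant $K_l$ (Theorem 5.1).
- **(F4)** For $k\ne l$, the FBG has an edge $k\to l$ when $S_{kl}=S\cap(B_k\times B_l)$ is nonempty. Its weight is $W_{kl}=\max_{S_{kl}}(\sigma_{ij}-\hat d_j+\hat c_i)$. Every cycle $\Gamma$ has total weight $W(\Gamma)\le-1$ (Theorem 5.6).

Our analytic results assume that the Σ-method succeeds, in the following sense.

**Assumption A.** The DAE has a $C^\infty$ solution $x^*$ on a neighbourhood of $[0,\tau]$. The functions $f_i$ are $C^\infty$ near this solution, and $\mathbf J=\mathbf J(t)$ is nonsingular along it.

We write $a_{ij}(t)$ for $\partial f_i/\partial x_j^{(\sigma_{ij})}$ evaluated along $x^*$. The letter $C$ denotes constants that may change from line to line.

### 2.2. Lag sets and sweeps

A *lag set* is a set $L\subseteq S$ such that $S\setminus L$ still contains a transversal. Put $\ell_{ij}=1$ on $L$, and $\ell_{ij}=0$ elsewhere. Let $f_i[x,\bar x]$ denote $f_i$ with $x_j$ and its derivatives replaced by those of $\bar x_j$ whenever $(i,j)\in L$. *Waveform relaxation* performs the *sweeps*
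$$f_i[x^m,x^{m-1}]=0,\qquad i=1{:}n,\quad m=1,2,\dots. \tag{2.3}$$

For the main examples, divide the DAE into ordered, square, structurally well-posed *parts*. The *Jacobi* lag set consists of all positions of $S$ outside the diagonal blocks, so that the parts are solved independently. The *Gauss–Seidel* lag set consists of those below the diagonal blocks, so that the parts are solved from last to first.

**Example 2.1.** The DAE of index 7 in [17, Example 5.1] is, with constants $g,l_0,l_1$,
$$\begin{aligned}
f_1&=x''+x\lambda, & f_4&=u''+u\mu,\\
f_2&=y''+y\lambda+(x')^3-g, & f_5&=(v''')^2+v\mu-g,\\
f_3&=x^2+y^2-l_0^2, & f_6&=u^2+v^2-(l_0+l_1\lambda)^2+\lambda''.
\end{aligned}$$
Its fine blocks, numbered 1 to 4, are $(f_5;v)$, $(f_4;\mu)$, $(f_6;u)$ and $(f_1,f_2,f_3;x,y,\lambda)$. The FBG has weights
$$W_{12}=0,\qquad W_{23}=2,\qquad W_{31}=-3,\qquad W_{34}=2.$$
Blocks 1, 2 and 3 form a cycle, so none of them can be solved first without lagging something.

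## 3. The gain of a lag set

This section is combinatorial. It identifies the relevant lag sets and attaches to each the number that will be its convergence exponent.

### 3.1. Safe lag sets

Call $L$ *safe* if $L\cap S_{\rm ess}=\emptyset$. Every nonzero term in the expansion of $\det\mathbf J$ comes from an HVT, by (2.2). Hence for a safe $L$,
$$\det\big(\mathbf J_{ij}\,z^{\ell_{ij}}\big)=\det\mathbf J\qquad\text{for all }z\in\mathbb C, \tag{3.1}$$
where $0^0=1$.

**Proposition 3.1.** *A Jacobi or Gauss–Seidel lag set is safe iff every part is a union of fine blocks.*

*Proof.* Sufficiency follows from (F2). Conversely, if either set is safe, then the given block form is a BTF of $S_{\rm ess}$. By (F1) every HVT lies in its diagonal blocks, so no position of $S_{\rm ess}$ joins two parts. Each fine block is connected in $S_{\rm ess}$, and therefore lies in one part. ∎

### 3.2. The gain and the fine-block graph

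The *gain* of a safe lag set is
$$\gamma=\gamma(L)=\min_{T:\ T\cap L\neq\emptyset}\ \frac{\operatorname{Val}\Sigma-\operatorname{Val}T}{|T\cap L|}.$$
It is positive, and we take it to be $\infty$ if no transversal meets $L$. The next lemma describes it by a real-valued correction to the offsets.

**Lemma 3.2.** *Let $L$ be safe and $0\le\beta<\infty$.*

*(i) We have $\beta\le\gamma$ iff there is $\theta\in\mathbb R^n$ with*
$$s_{ij}+\theta_j-\theta_i\ge\beta\,\ell_{ij}\qquad\text{for all }(i,j)\in S. \tag{3.2}$$
*One can take $-\beta n\le\theta_i\le0$, with $\theta$ integral if $\beta$ is.*

*(ii) Any such $\theta$ is constant on each fine block. The blocks can be numbered so that $k\le l$ whenever $s_{ij}+\theta_j-\theta_i=0$ for some $i\in B_k$, $j\in B_l$.*

*Proof.* (i) Summing (3.2) over a transversal and using (2.2) gives $\beta\le\gamma$.

Conversely, let $\beta\le\gamma$. Regard each off-diagonal $(i,j)\in S$ as an edge $i\to j$ of length $s_{ij}-\beta\ell_{ij}$. On the diagonal, $s_{ii}=\ell_{ii}=0$. A simple cycle, completed by diagonal positions, is a transversal, so its length is nonnegative. Let $\theta_i$ be the least length of a path starting at $i$, the empty path included. This $\theta$ has the stated properties.

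(ii) The left sides of (3.2) are nonnegative and sum to zero over any HVT. Hence $\theta_i=\theta_j$ on $S_{\rm ess}$, and $\theta$ is constant on fine blocks by connectedness. Put $K'_l=K_l+\theta_i$ for $i\in B_l$. By (F3),
$$\min_{S_{kl}}\,(s_{ij}+\theta_j-\theta_i)=K'_l-K'_k-W_{kl}. \tag{3.3}$$
Round a cycle $\Gamma$ of the FBG these numbers sum to $-W(\Gamma)>0$. So the edges on which they vanish form an acyclic graph, which we sort topologically. ∎

**Theorem 3.3.** *Let $L$ be safe.*

*(i) Suppose $L$ is a union of sub-patterns $S_{kl}$, and regard it as a set of edges of the FBG. Then*
$$\gamma=\min_\Gamma\frac{-W(\Gamma)}{|\Gamma\cap L|}\ \ge\ \frac1p,$$
*where $\Gamma$ runs over the simple cycles that meet $L$.*

*(ii) We have $\gamma\ge1$ iff $L$ is disjoint from the Jacobian pattern of some valid offsets. In particular, a Gauss–Seidel order of the fine blocks has $\gamma\ge1$ iff it puts some Jacobian pattern into BTF.*

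*(iii) We have $\gamma=\infty$ iff $L$ avoids the diagonal coarse blocks.*

*Proof.* (i) By Lemma 3.2 and (3.3), $\beta\le\gamma$ iff some real vector $K'$ satisfies $K'_l-K'_k\ge W_{kl}$ on all edges, and $K'_l-K'_k\ge W_{kl}+\beta$ on lagged edges. By the shortest-path argument just used, this holds iff $W(\Gamma)+\beta|\Gamma\cap L|\le0$ for all simple cycles. The lower bound follows from (F4).

(ii) If $\gamma\ge1$, take an integral $\theta$ for $\beta=1$. After a constant shift, $(c+\theta,d+\theta)$ are valid offsets with slack at least 1 on $L$. The converse follows from (2.2), applied to the offsets in question.

(iii) By (F1), the union of all transversals is the union of the diagonal coarse blocks. ∎

For an explicit first-order ODE, each variable is a fine block and every weight is $-1$. Part (i) then reduces to the known ratio of cycle length to number of lagged edges [9].

## 4. Convergence of waveform relaxation

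Throughout this section Assumption A holds and $L$ is safe. We first show that a sweep loses no derivatives. We then bound the error from above and from below.

### 4.1. The sweep as a map

Let $X$ be the Banach space of vectors $e$ with $e_j\in C^{d_j}[0,\tau]$ and $e_j^{(q)}(0)=0$ for all $q\le d_j$. Its norm is
$$\|e\|=\max_j\ \sup_t|e_j^{(d_j)}(t)|.$$
We seek iterates $x^m=x^*+e^m$ with $e^m\in X$. Thus every iterate has the initial derivatives of $x^*$ up to the orders $d_j$. The Taylor polynomials of these degrees give a possible starting guess.

Define
$$G_i(e,\bar e)=(d/dt)^{c_i}\,f_i[x^*+e,\ x^*+\bar e].$$
This involves the $j$th variable only up to order $\sigma_{ij}+c_i=d_j-s_{ij}$. Hence $G$ is a smooth map from a neighbourhood of $0$ in $X\times X$ to the space of continuous vector functions vanishing at $t=0$. The lower derivatives of $f_i[x^*+e,x^*+\bar e]$ also vanish at $t=0$. So (2.3) is equivalent to $G(e^m,e^{m-1})=0$.

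The linearisation of $G$ at $0$ has the form
$$(Me+N\bar e)_i=\sum_{j}\ \sum_{q\le d_j-s_{ij}}b_{ijq}(t)\,\big((1-\ell_{ij})\,e_j^{(q)}+\ell_{ij}\,\bar e_j^{(q)}\big). \tag{4.1}$$
The top coefficient, at $q=d_j-s_{ij}$, is $a_{ij}(t)$.

By (3.1) with $z=0$, the matrix multiplying $(e_j^{(d_j)})_j$ is nonsingular. An equation $Me=\phi$ is therefore a linear ODE that can be solved for these derivatives, and $M$ is an isomorphism. The implicit function theorem gives a smooth, locally unique *sweep map* $e^m=\Phi(e^{m-1})$, with
$$\Phi(0)=0,\qquad \Phi'(0)=H:=-M^{-1}N.$$

### 4.2. The upper bound

**Theorem 4.1.** *Let Assumption A hold, let $L$ be safe, and let $\beta$ be finite with $0<\beta\le\gamma(L)$. There are $\eta,C>0$ with the following property. If $e^0\in X$ and $\|e^0\|\le\eta$, then all iterates exist on $[0,\tau]$, and*
$$\big|(e^m_j)^{(q)}(t)\big|\le C^m\Big(\frac tm\Big)^{\beta(m-n)}\|e^0\|\qquad(m> n,\ \ q\le d_j). \tag{4.2}$$
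*For a linear DAE no smallness of $e^0$ is needed. For any DAE, every $e^0\in X$ gives convergence at this rate on a sufficiently short interval.*

*Proof.* Take $\theta\in[-\beta n,0]^n$ and the block numbering from Lemma 3.2. For $\omega\ge1$ put $|u|_\omega=\sup_t e^{-\omega t}|u(t)|$. In this familiar weighted norm, integration from $0$ has norm at most $1/\omega$. With $\epsilon\in(0,1)$ to be chosen, define
$$\|e\|_\omega=\max_k\ \max_{j\in B_k}\ \epsilon^{-k}\,\omega^{\theta_j}\,\big|e_j^{(d_j)}\big|_\omega .$$

Let $e=\Phi(\bar e)$, with $\bar e$ in a small fixed ball of $X$. By the mean value formula, $G(e,\bar e)=0$ says that the right side of (4.1) vanishes, with coefficients uniformly close to the $b_{ijq}$.

Consider the rows $i\in B_k$. The terms with $j\in B_k$ and $q=d_j$ belong to positions of $S_{\rm ess}$, so none is lagged. Their matrix is close to the $k$th diagonal block of $\mathbf J$, and hence has a bounded inverse. Solve for these derivatives and multiply by $\epsilon^{-k}\omega^{\theta_i}$, which is the same for all these rows. Every other term $(i,j,q)$, with $j\in B_l$ say, contributes at most
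$$C\,\epsilon^{\,l-k}\,\omega^{-\kappa}\times\begin{cases}\|\bar e\|_\omega&\text{if }(i,j)\in L,\\ \|e\|_\omega&\text{otherwise,}\end{cases}$$
where
$$\kappa=d_j-q+\theta_j-\theta_i\ \ge\ s_{ij}+\theta_j-\theta_i\ \ge\ \beta\ell_{ij}.$$

Suppose $\kappa=0$. Then $l\neq k$, since $l=k$ would force $q=d_j$. Lemma 3.2(ii) gives $l>k$, so the term carries a factor $\epsilon$. Choose first $\epsilon$ small and then $\omega_0$ large. For $\omega\ge\omega_0$, the unlagged terms total at most $\frac12\|e\|_\omega$. Therefore
$$\|\Phi(\bar e)\|_\omega\le C_1\,\omega^{-\beta}\,\|\bar e\|_\omega .$$
As long as the earlier iterates stay in the ball, it follows that
$$\big|(e^m_j)^{(d_j)}(t)\big|\le C\,\omega^{\beta n}e^{\omega t}\,(C_1\omega^{-\beta})^m\,\|e^0\|. \tag{4.3}$$

Take one fixed $\omega\ge\omega_0$ with $C_1\omega^{-\beta}\le1$. Then (4.3) gives $\|e^m\|\le C\|e^0\|$, so by induction the iterates never leave the ball if $\eta$ is small. Now, for $t>0$, put $\omega=\omega_0+m/t$ in (4.3). This gives (4.2) for $q=d_j$, and integration gives it for smaller $q$.

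For a linear DAE, $\Phi=H$ on all of $X$. For the last assertion, note that $(e^0_j)^{(d_j)}$ is continuous and vanishes at $0$. Freeze it beyond a small time $\tau'$. The resulting guess has norm at most $\eta$ and agrees with $e^0$ on $[0,\tau']$. ∎

If $\gamma=\infty$, the iteration is exact after as many sweeps as there are coarse blocks. To see this, put the coarse blocks in BTF. Once all later blocks are exact in $x^{m-1}$ and $x^m$, the sweep equations of a block are its original equations, whose nearby solution is unique.

### 4.3. Exactness of the rate

Let $\gamma$ be finite. The worst amplification of a small initial error by $m$ sweeps is
$$\varepsilon_m=\limsup_{e^0\to0}\frac{\|e^m\|}{\|e^0\|}=\|H^m\|.$$
Define the *critical polynomial*
$$\Delta(t,\xi)=\sum_T\operatorname{sgn}(T)\,\xi^{|T\cap L|}\prod_{(i,j)\in T}a_{ij}(t),$$
where $T$ runs over the transversals with $\operatorname{Val}T+\gamma|T\cap L|=\operatorname{Val}\Sigma$.

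Its constant term is $\det\mathbf J(t)$. At least one transversal in the sum meets $L$, and different transversals give different monomials in the $a_{ij}$. So $\Delta(t,\cdot)$ is nonconstant unless $(a_{ij}(t))$ lies in a proper algebraic set.

**Theorem 4.2.** *Let Assumption A hold and let $L$ be safe, with finite gain $\gamma$. If $\Delta(t_0,\cdot)$ is nonconstant for some $t_0\in[0,\tau]$, then*
$$0<\limsup_{m\to\infty}\ m^{\gamma}\,\varepsilon_m^{1/m}<\infty .$$

*Proof.* Finiteness follows from (4.2). For positivity we show that $(I-zH)^{-1}$ is exponentially large for suitable large $z$. We work with complex-valued functions.

By continuity we may assume $0<t_0<\tau$. Let $\xi_0$ be a root of $\Delta(t_0,\cdot)$, necessarily nonzero, and put $z=\xi_0\omega^\gamma$. Take $\theta$ from Lemma 3.2 with $\beta=\gamma$. Call a position *tight* if equality holds in (3.2). The transversals made of tight positions are exactly those in the sum defining $\Delta$.

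*Rescaling.* Consider the differential equations $(M+zN)y=0$, and put
$$w_{jq}=\omega^{\,d_j-q+\theta_j}\,y_j^{(q)},\qquad 0\le q\le d_j .$$
Then $w_{jq}'=\omega\,w_{j,q+1}$ for $q<d_j$. After row $i$ is multiplied by $\omega^{\theta_i}$, the coefficient of $w_{jq}$ is
$$b_{ijq}\ \xi_0^{\ell_{ij}}\ \omega^{\,\gamma\ell_{ij}-(d_j-q)-\theta_j+\theta_i}.$$
The exponent of $\omega$ is nonpositive. It is zero exactly when $(i,j)$ is tight and $q=d_j-s_{ij}$. So as $\omega\to\infty$ the rows converge, uniformly in $t$, to
$$\sum_{j:\ (i,j)\text{ tight}}a_{ij}(t)\,\xi_0^{\ell_{ij}}\,w_{j,\,d_j-s_{ij}}=0. \tag{4.4}$$

By (3.1), the matrix multiplying $(w_{j,d_j})_j$ has determinant $\det\mathbf J(t)$ for every $\omega$, and so also in the limit. Eliminating these components leaves an ODE for $w=(w_{jq})_{q<d_j}$:
$$w'=\omega\,\mathcal A_\omega(t)\,w,\qquad \mathcal A_\omega\to\mathcal A_\infty\ \text{uniformly in }t.$$

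The matrix with entries $a_{ij}(t_0)\xi_0^{\ell_{ij}}$ at tight positions, and zero elsewhere, has determinant $\Delta(t_0,\xi_0)=0$. Let $v\ne0$ be a null vector. Setting $w_{jq}=v_j$ for all $q\le d_j$ solves (4.4) at $t_0$. The part $w^0$ with $q<d_j$ is nonzero, since it determines the remaining components linearly. Thus $\mathcal A_\infty(t_0)w^0=w^0$.

*A growing solution.* Choose $\alpha\in(0,1)$ that is not the real part of an eigenvalue of $\mathcal A=\mathcal A_\infty(t_0)$. Apply Lyapunov's theorem on the stable and unstable subspaces of $\mathcal A-\alpha I$. This gives a Hermitian $Q$ such that
$$(\mathcal A-\alpha I)^*Q+Q(\mathcal A-\alpha I)$$
is positive definite. Testing with $w^0$ shows that $(w^0)^*Qw^0>0$.

Definiteness persists for $\mathcal A_\omega(t)$ when $\omega$ is large and $t$ is in a fixed interval $[t_0,t_0+\delta]$. There the solution with $w(t_0)=w^0$ satisfies $(w^*Qw)'\ge2\alpha\omega\,w^*Qw$. Consequently
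$$|w(t_0+\delta)|\ge C^{-1}e^{\alpha\delta\omega}.$$

*Cutting off.* Let $y$ be the corresponding solution on $[t_0,\tau]$. Take a smooth $\psi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and put $e(t)=\psi(\omega(t-t_0))\,y(t)$. Then $e\in X$, and $(M+zN)e$ vanishes outside $[t_0,t_0+1/\omega]$. On that interval $w$ is bounded independently of $\omega$. Hence, for some fixed $\kappa$,
$$\|M^{-1}(M+zN)e\|\le C\omega^{\kappa},\qquad \|e\|\ge C^{-1}\omega^{-\kappa}e^{\alpha\delta\omega}.$$
Now $M^{-1}(M+zN)=I-zH$, and its Neumann series converges by (4.2). Therefore
$$\sum_{m\ge0}|z|^m\varepsilon_m\ \ge\ C^{-1}\omega^{-2\kappa}e^{\alpha\delta\omega}. \tag{4.5}$$

Suppose that $m^\gamma\varepsilon_m^{1/m}\to0$. Then for every $\beta>0$ there is $C_\beta$ with
$$|\xi_0|^m\varepsilon_m\le C_\beta\,2^{-m}(\beta/m)^{\gamma m}\qquad(m\ge1).$$
Since $(\beta\omega/m)^m\le e^{\beta\omega}$, the left side of (4.5) is $O(e^{\gamma\beta\omega})$. This contradicts (4.5) when $\gamma\beta<\alpha\delta$. ∎

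**Example 4.1.** The FBG of Example 2.1 has one simple cycle, of weight $-1$. If $b\ge1$ of its three edges are lagged, then $\gamma=1/b$.

| Method | Lagged edges of the cycle | $\gamma$ |
|---|---|---|
| Gauss–Seidel, block order 1, 2, 3, 4 | $3\to1$ | $1$ |
| Gauss–Seidel, block order 3, 2, 1, 4 | $1\to2,\ 2\to3$ | $1/2$ |
| Jacobi | all three | $1/3$ |

The second order is the one that [17] notes is incompatible with BTF for every choice of offsets. It converges all the same, with half the exponent.

The critical polynomial is
$$\Delta=\pm2(x^2+y^2)\,\big(4u^2v'''+2v^2\xi^{\,b}\big).$$
Nonsingularity of $\mathbf J$ forces $v'''\ne0$, so $v$ does not vanish identically. The three exponents are therefore exact along every solution satisfying Assumption A.

## 5. Time stepping without iteration

A co-simulation code often makes only one pass per step, and extrapolates the values it does not yet have. This section shows that safe lags of this kind cost neither convergence nor order.

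### 5.1. The lagged BDF scheme

Let $t_\nu=\nu h$, let $Z$ be the backward shift, and put $\nabla=(1-Z)/h$. For $1\le r\le6$ define
$$R(\zeta)=\sum_{a=1}^r\frac{(1-\zeta)^{a-1}}a,\qquad E(\zeta)=1-(1-\zeta)^r .$$
Then $R(Z)\nabla$ is the backward differentiation formula (BDF) of order $r$. The operator $E(Z)$ extrapolates from the previous $r$ nodes. We use the classical fact that $R$ has no zeros in $|\zeta|\le1$ [8, §III.3].

For a grid function $x$, let $F_i(x)$ be $f_i$ with each $x_j^{(q)}$ replaced by
$$E(Z)^{\ell_{ij}}R(Z)^q\,\nabla^q x_j .$$
The *lagged BDF scheme* is
$$F_i(x)_\nu=0,\qquad i=1{:}n,\quad \nu\ge\nu_0:=r\,(1+\max_j d_j). \tag{5.1}$$
Since $E(0)=0$, the current value of $x_j$ is absent from $F_i$ when $(i,j)\in L$. With the Jacobi lag set, each step therefore splits into independent problems, one for each part.

Even plain BDF needs care with starting values at higher index [4, 12]. For an integer $\kappa$ with $1\le\kappa\le r$, call $x_0,\dots,x_{\nu_0-1}$ *compatible to order $\kappa$* if

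- $\nabla^q(x_j-x_j^*)=O(h^\kappa)$ for $q\le d_j$, at all starting nodes where this is defined; and
- $F_i(x)_\nu=O(h^{\kappa+c_i})$ for $\nu_0-c_i\le\nu<\nu_0$.

### 5.2. Convergence

**Theorem 5.1.** *Let Assumption A hold, let $L$ be safe, and let $1\le r\le6$.*

*(i) Suppose the starting values are compatible to order $\kappa$. For small $h$, the scheme (5.1) has a locally unique solution on $[0,\tau]$, and*
$$\nabla^q(x_j-x^*_j)=O(h^\kappa)\qquad\text{uniformly, for } q\le d_j.$$

*(ii) Starting values compatible to the full order $r$ exist. Exact starting values are compatible to order $r-\max_i c_i$, when this is positive.*

*Proof.* Call a grid function *close* if its differences $\nabla^q$, for $q\le d_j$, are within a small fixed $\eta$ of those of $x_j^*$ at all nodes so far. For two close grid functions $x$ and $\tilde x$, put $e=x-\tilde x$ and
$$u=(\nabla^{d_j}e_j)_j,\qquad w=(\nabla^qe_j)_{q<d_j}.$$
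Components that are undefined at the first few nodes are never used, and are set to zero.

*A difference identity.* The mean value formula gives
$$F_i(x)-F_i(\tilde x)=\sum_j\sum_{q\le\sigma_{ij}}g_{ijq}\ E(Z)^{\ell_{ij}}R(Z)^q\nabla^qe_j ,$$
where $g_{ijq}=a_{ij}(t_\nu)+O(\eta+h)$ for $q=\sigma_{ij}$.

The differences of $g_{ijq}$ of order at most $c_i$ are bounded independently of $h$. Indeed, the arguments of $f_i$ have bounded differences up to that order, because $q+c_i\le d_j$. Interpolate them by polynomials on $c_i+1$ consecutive nodes. By Newton's formula these polynomials have bounded derivatives there, and hence so does any smooth function of them.

Now apply $\nabla^{c_i}$, using the Leibniz rule
$$\nabla^c(g\phi)=\sum_{a=0}^c\binom ca(\nabla^ag)\,Z^a\nabla^{c-a}\phi .$$
A difference of $e_j$ of order $d_j$ arises only when $a=0$, $q=\sigma_{ij}$ and $s_{ij}=0$. Thus
$$\Big(\nabla^{c_i}\big(F_i(x)-F_i(\tilde x)\big)_\nu\Big)_i=\sum_{a=0}^{\nu_0}P_{\nu,a}\,u_{\nu-a}+O\Big(\max_{\nu'\le\nu}|w_{\nu'}|\Big). \tag{5.2}$$
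Here $P_{\nu,a}=P_a(t_\nu)+O(\eta+h)$, and
$$P(t,\zeta)=\sum_aP_a(t)\zeta^a=\Big(\mathbf J_{ij}(t)\,E(\zeta)^{\ell_{ij}}R(\zeta)^{d_j-c_i}\Big).$$

*Stability.* By (3.1),
$$\det P(t,\zeta)=R(\zeta)^{\operatorname{Val}\Sigma}\det\mathbf J(t),$$
which has no zeros in $|\zeta|\le1$. So $P_0(t)$ is invertible, and the companion matrix of the recurrence $\sum_aP_a(t)u_{\nu-a}=0$ has spectral radius below 1.

By compactness, one fixed power of this matrix has norm at most $1/4$ for all $t$. If $\eta$ and $h$ are small, every product of that many consecutive companion matrices formed from the $P_{\nu,a}$ has norm at most $1/2$. Hence a solution of $\sum_aP_{\nu,a}u_{\nu-a}=\phi_\nu$ is bounded by a constant times the largest of its starting values and the preceding $|\phi_{\nu'}|$.

Take $\tilde x=x^*$. The function $F_i(x^*)$ is $O(h^r)$, together with each of its $t$-derivatives, so $\nabla^{c_i}F_i(x^*)=O(h^r)$. Suppose $x$ is close and solves (5.1) up to node $\nu$. Compatibility gives $\nabla^{c_i}F_i(x)=O(h^\kappa)$ at nodes $\nu_0,\dots,\nu$. From (5.2), and by repeated summation,
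$$|u_\nu|\le C\Big(h^\kappa+\max_{\nu'\le\nu}|w_{\nu'}|\Big),\qquad |w_\nu|\le C\Big(h^\kappa+h\sum_{\nu'\le\nu}|u_{\nu'}|\Big).$$
The discrete Gronwall inequality gives $|u_\nu|+|w_\nu|\le Ch^\kappa$, with $C$ independent of $\nu$ and $h$.

*Solvability of a step.* Suppose a close solution has been found up to node $\nu-1$, so that this estimate holds there. Parametrise $x_\nu$ by $u_\nu$, with $|u_\nu|_\infty\le\eta$. Then $w_\nu=O(h)$, so $x$ remains close. By (5.2),
$$\big(h^{-c_i}F_i(x)_\nu\big)_i=P_{\nu,0}\,u_\nu+O(h).$$
Both $P_{\nu,0}$ and the remainder depend continuously on $u_\nu$, and $P_{\nu,0}^{-1}$ is bounded. Brouwer's theorem gives a solution for small $h$.

For two close solutions with the same past, (5.2) gives $P_{\nu,0}u_\nu=O(h|u_\nu|)$, so they coincide. Induction on $\nu$ proves (i).

(ii) The claim about exact values follows from $F(x^*)=O(h^r)$. For full order, put $\bar c=\max_ic_i$ and use the values of
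$$\tilde x=x^*+\sum_{a=r}^{r+\bar c-1}h^ay_a ,$$
with smooth $y_a$ to be chosen. Near $t=0$, the function $F(\tilde x)$ is smooth in $(t,h)$ up to $h=0$. Its coefficient of $h^a$ is $\mathcal Dy_a$ plus a smooth function of the earlier $y$'s, where $\mathcal D$ is the linearisation of (2.1) along $x^*$.

Any equation $\mathcal Dy=\phi$ with smooth $\phi$ has a smooth local solution, by the usual stages of the Σ-method [16]. At each stage $k<0$, one imposes the $(k+c_i)$th derivatives of the equations at $t=0$, for those $i$ with $k+c_i\ge0$. The matrix of this linear system consists of rows of $\mathbf J(0)$, with only zero columns removed, so it has full row rank. One then integrates the ODE obtained by differentiating equation $i$ exactly $c_i$ times.

We can therefore choose the $y_a$ in turn so that $F(\tilde x)=O(h^{r+\bar c})$. ∎

## 6. Essential couplings cannot be lagged

### 6.1. Divergence

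**Theorem 6.1.** *Let $L$ be a lag set that meets $S_{\rm ess}$. There is a linear homogeneous DAE with constant coefficients, signature matrix Σ and nonsingular $\mathbf J$, such that the following hold for $x^*=0$ and every $\tau>0$.*

*(i) There are arbitrarily small guesses in $X$ whose iterates exist, are unique in $X$, and are unbounded on $[0,\tau]$.*

*(ii) For each $r\le6$ there are starting values, compatible to order $r$, for which the solution of (5.1) is unbounded as $h\to0$.*

*Proof.* Take $f_i=\sum_ja_{ij}x_j^{(\sigma_{ij})}$, with real constants $a_{ij}\neq0$ on $S$. Split its symbol $(a_{ij}\lambda^{\sigma_{ij}})$ as $A_0(\lambda)+A_1(\lambda)$, where $A_1$ contains the lagged entries. Expansion over transversals shows that, as $|\lambda|\to\infty$,
$$\lambda^{-\operatorname{Val}\Sigma}\det\big(A_0(\lambda)+zA_1(\lambda)\big)\ \longrightarrow\ \chi(z):=\det\big(\mathbf J_{ij}z^{\ell_{ij}}\big), \tag{6.1}$$
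locally uniformly in $z$.

For generic $a_{ij}$ we have $\det A_0\not\equiv0$, and $\chi$ is nonconstant because some HVT meets $L$. Multiplying the lagged coefficients by a constant divides the roots of $\chi$ by that constant. So we may arrange that $\det\mathbf J=\chi(1)\ne0$ and that $\chi$ has a root $z_0$ with $|z_0|<1/3$.

(i) Put $\hat H=-A_0^{-1}A_1$. By (6.1) and Hurwitz's theorem, for large real $\lambda$ the matrix $A_0+zA_1$ is singular at some $z$ with $0<|z|<1/3$. Then $1/z$ is an eigenvalue of $\hat H(\lambda)$, so $\|\hat H(\lambda)^m\|\ge3^m$.

Let the poles of $\hat H$ lie in $|\lambda|<\rho$, and let $b$ bound $\|\hat H\|$ on $|\lambda|=\rho$. Choose $\beta>0$ with $be^{-\beta\tau}\le1$, and then $\epsilon\in(0,\tau)$ with $e^{-\beta\epsilon}\ge2/3$. Let $\phi\ge0$ be smooth, with integral 1 and support in $(0,\epsilon)$.

Let $Y_m(t)$ be the matrix function with Laplace transform $\hat H(\lambda)^m\hat\phi(\lambda)$. It is smooth and vanishes near $0$. Its columns are iterates of (2.3), starting from the columns of $\phi I$. They are the only iterates in $X$. Indeed, the difference of two candidates for a sweep, extended by zero to $t<0$, is annihilated as a distribution by the nonzero operator $\det A_0(d/dt)$, and so vanishes.

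For $t\ge\epsilon$ the polynomial part of $\hat H^m$ contributes nothing, and
$$Y_m(t)=\frac1{2\pi\mathrm i}\oint_{|\lambda|=\rho}e^{\lambda t}\hat H(\lambda)^m\hat\phi(\lambda)\,d\lambda .$$
Hence $\|Y_m(t)\|\le Cb^me^{\rho t}$ there. Evaluate the Laplace transform at $\lambda=\beta m$, where $\hat\phi\ge(2/3)^m$. For large $m$ this gives
$$2^m\le\tau\sup_{[0,\tau]}\|Y_m\|+\frac{C\,b^me^{-(\beta m-\rho)\tau}}{\beta m-\rho}.$$
The last term tends to zero, so some column of $Y_m$ is unbounded on $[0,\tau]$. By linearity its starting guess can be made as small as we wish.

(ii) The number $\zeta_0=1-(1-z_0)^{1/r}$ satisfies $E(\zeta_0)=z_0$. The binomial series shows that $|\zeta_0|\le|z_0|<1/3$.

Put $\lambda=(1-\zeta)R(\zeta)/h$ and $z=E(\zeta)$ in (6.1). As $h\to0$, the convergence is uniform on $|\zeta|\le1/2$. By Hurwitz's theorem, for small $h$ the matrix $A_0(\lambda)+E(\zeta)A_1(\lambda)$ has a unit null vector $v_h$ at some $\zeta_h$ with $|\zeta_h|<1/2$.

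The matrix $A_0(R(0)/h)$ is nonsingular for small $h$. So $\zeta_h\ne0$, and each step of (5.1) is uniquely solvable. The grid function
$$x_\nu=h^{\,r+\max_jd_j}\ \zeta_h^{\,\nu_0-\nu}\,v_h$$
satisfies $F(x)=0$ wherever this is defined, and its starting values are compatible to order $r$. Its size at the last node tends to infinity. Take its real or imaginary part, whichever is larger there. ∎

Combining Theorems 4.1, 5.1 and 6.1 with Proposition 3.1 answers the question of Section 1.

**Corollary 6.2.** *Fix Σ, a lag set $L$, a time $\tau>0$ and an order $r\le6$. The following are equivalent.*

*(a) No HVT meets $L$.*

*(b) For every DAE with signature matrix Σ and every solution satisfying Assumption A, waveform relaxation converges from all sufficiently small $e^0\in X$.*

*(c) For every such DAE and solution, the lagged BDF scheme converges from all starting values compatible to order $r$.*

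*For a Jacobi or Gauss–Seidel lag set, these hold iff every part is a union of fine blocks.*

### 6.2. Caveats

Necessity concerns the whole class of DAEs with a given Σ. An individual DAE may tolerate an unsafe lag if the coupling is weak enough, as in [2]. Nothing is claimed when $\mathbf J$ is singular.

The convergence results are asymptotic. Their constants depend on the DAE, and may be large for stiff problems. Theorem 5.1 assumes a constant step and exact arithmetic. As with any direct discretisation at high index, rounding errors can be amplified by negative powers of $h$.

## 7. Conclusion

### 7.1. Application of the theory

A tool that computes the fine BTF already has the information needed to certify a partition for co-simulation. It need only check that no fine block is cut. The blocks can be small: the distillation column discussed in [14] has 129 equations, but no fine block of size above 7.

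Non-canonical offsets also acquire a use. By Theorem 3.3(ii), every valid offset vector supplies a Gauss–Seidel order with gain at least 1, and every such order arises in this way. Moreover, Jacobi relaxation over the fine blocks has gain at least 1 exactly when some offsets make the Jacobian pattern block diagonal.

### 7.2. Computational costs

Once the fine blocks are known, safety is checked in one pass over $L$. For a set of lagged FBG edges, deciding whether $\gamma\ge\beta$ is a negative-cycle test on a graph with $p$ vertices. A finite $\gamma$ is then a fraction with denominator at most $p$, so bisection finds it exactly in polynomial time. Neither computation uses the numerical values of any Jacobian.
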